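\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{{\cal M}}
\newcommand{\B}{{\cal B}}
\newcommand{\N}{{\cal N}}
\newcommand{\A}{{\cal A}}
\newcommand{\G}{{\cal G}}
\newcommand{\SSS}{{\cal S}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\pf}{\noindent{\bf Proof. }}
\begin{document}
\title{What a local marginal table determines:\\ a sharp threshold for binary lattice models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed estimation in a discrete graphical model replaces the marginal model of a neighbourhood by a convex relaxation. We find when this relaxation loses information, for the binary model on a large $k\times k$ periodic four-neighbour lattice with generic parameter. Let $r$ be the radius of the neighbourhood. If $16^r\le(3-\delta)k^2$, the relaxation is exact, the relaxed estimate is efficient among estimates based on the local table, and the table determines no further component of the parameter. The constant $3$ is optimal. If $16^r\ge 30k^2$, this one table determines all $3k^2$ parameters, up to exchanging the two levels of unobserved variables. At most one radius lies between the two regimes.
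\end{abstract}

\section{Introduction}
The cell counts of $N$ observations from a discrete graphical model have a density of the form
$$f(t;\theta)=\exp\{\langle\theta,t\rangle-N\log Z(\theta)\},$$
and on a large graph $Z(\theta)$ cannot be evaluated. Distributed methods therefore estimate a few components of $\theta$ at a time, from the marginal table of a neighbourhood.
\vspace{3mm}

The marginal likelihood of such a table is itself intractable. Following Wiesel and Hero (2012) and Meng et al.\ (2013) in the Gaussian case, Massam and Wang (2013) relaxed it by allowing an arbitrary interaction among the boundary variables of the neighbourhood, which they call the buffer. The fitted buffer parameters are then discarded. They proved consistency, showed that two hops give a smaller asymptotic variance than one, and tested the method mainly on four-neighbour lattices. Mizrahi et al.\ (2014) proposed a similar method, and Massam and Wang (2015) identified the relaxed estimate with a conditional likelihood estimate. These papers leave open how much is lost in the relaxation and what the discarded parameters contain.

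These are questions about the dimension and identifiability of a model with hidden variables. Answers are known for latent class and related models (Allman et al., 2009), for one hidden vertex (Stanghellini and Vantaggi, 2013), for isolated hidden vertices (Bresler et al., 2013), and for restricted Boltzmann machines and other Kronecker product models (Cueto et al., 2010; Mont\'ufar and Morton, 2017). They do not cover a lattice in which almost every hidden vertex is far from the observed ones. For planar ferromagnets without external field, Galashin and Pylyavskyy (2020) described the laws of $b$ boundary variables, which have only $b(b-1)/2$ degrees of freedom. With fields, a large enough square lattice can simulate any interaction (Van den Nest et al., 2008; De las Cuevas and Cubitt, 2016), but these constructions do not give the exact size needed.
\vspace{3mm}

In this paper we answer both questions for the binary model on the $k\times k$ periodic lattice. The model has $3k^2$ parameters, and the buffer of the $r$-hop neighbourhood has $16^r$ cells. When $16^r\le(3-\delta)k^2$, the marginal model fills an open subset of the relaxed model, so nothing is gained by working with the true marginal likelihood (Theorem \ref{small}). When $16^r\ge30k^2$, the local table determines the entire model (Theorem \ref{large}). In fact about $2\log_2k+5$ suitably placed variables are enough, whereas $2\log_2k+1$ variables have fewer cells than the model has parameters.

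The proof computes the rank of the marginalization map at complex parameters where the cell weights are quadratic phases. There the problem reduces to linear algebra over $\F$. Such weights are the graph states of quantum information, related to Ising models by Van den Nest et al.\ (2008). We also borrow the passage from diameter to spectral gap (Diaconis and Saloff-Coste, 1993), a counting argument from linear hashing (Alon et al., 1999), and the general idea of deducing uniqueness from second-order tangential information (Chiantini and Ciliberto, 2002).
\vspace{3mm}

The results hold for generic parameters and very large $k$. They say nothing about the sample size needed to estimate a distant parameter. The periodic boundary matters for Theorem \ref{large}, since the three parameters at a hidden corner of a free lattice are not identifiable.
\vspace{3mm}

Section 2 fixes the notation. Section 3 bounds the rank in terms of a binary matrix, and Section 4 constructs that matrix. The two theorems are proved in Section 5.

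\section{Preliminaries}
\subsection{The lattice model}
Let $V=(\mathbb Z/k\mathbb Z)^2$ with the four-neighbour edges. The vertex $(t,i)$ lies in column $t$ and row $i$. The set of cells is $I=\F^V$. For $s\in I$, let $S(s)$ be its support and let $\chi_s(x)=(-1)^{s\cdot x}$. We write $1_v$ for the indicator of $v$ and $\chi_v$ for $\chi_{1_v}$. Let $J$ be the set of indicators of vertices and edges, $J_0=J\cup\{0\}$ and $d=|J|=3k^2$. The model is
$$\log p_\theta(x)=\theta_0+\sum_{j\in J}\theta_j\prod_{v\in S(j)}x_v,\qquad \theta\in\mathbb R^J,$$
where $\theta_0$ normalizes. A property holds for {\it generic} $\theta$ if it holds outside the zero set of a nonzero polynomial in the $e^{\theta_j}$.

Let $L$ be the complex span of the $\chi_j$, $j\in J_0$. The set $\T=\{e^f:f\in L\}$ is an algebraic torus with coordinates $e^{\theta_j}$, $j\in J_0$. For $A\subset V$, let $\pi_A:\C^I\to\C^{I_A}$ denote summation over the variables outside $A$. The differential of $f\mapsto\pi_A(e^f)$ at $u=e^f$ is $g\mapsto\pi_A(ug)$. A lower bound for the rank of this map on a fixed space of functions $g$, valid at one $u\in\T$, is valid on a Zariski open subset of $\T$. It is then valid at $u=p_\theta$ for generic $\theta$.

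We need some subspaces of functions. Let $\A_v$ be the span of $1$ and $\chi_v$, and let
$$\St(v)=\{g\in L:\chi_vg\in L\}=\mathrm{span}\{1,\ \chi_v,\ \chi_z,\ \chi_v\chi_z:\ z\sim v\}.$$
For adjacent $v,v'$, put
$$L_{vv'}=L+\chi_vL+\mathrm{span}\big(\St(v)\St(v')\big).$$
This space is spanned by the $\chi_s$ with $s$ in a set $\SSS_{vv'}=J_0\cup(1_v+J_0)\cup{\cal E}$, where ${\cal E}$ comes from the last term. Both ${\cal E}$ and $\SSS_{vv'}$ are invariant under adding $1_v$, and $|\SSS_{vv'}|=2d+O(1)$.

\subsection{The marginal model and its relaxation}
Let $\M_r$ be the set of vertices within distance $r\geq1$ of the origin. For $2r+1<k$, its buffer $\B_r$ consists of the $4r$ vertices at distance exactly $r$. Let
$$J_r=\{j\in J: S(j)\subset\M_r,\ S(j)\not\subset\B_r\}.$$
Summing over the variables outside $\M_r$ gives
\begin{equation}\label{marg}
p_\theta(x_{\M_r})\propto\psi(x_{\B_r})\exp\sum_{j\in J_r}\theta_j\prod_{v\in S(j)}x_v,
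\end{equation}
where $\psi$ depends only on the $\theta_j$ with $j\notin J_r$. The {\it relaxed model} of Massam and Wang (2013) is (\ref{marg}) with an arbitrary positive function $\psi$. Its maximum likelihood estimate of $(\theta_j,j\in J_r)$ is the {\it relaxed estimate}.

Let $A_r$ be the part of $\M_r$ in columns $0$ and $1$. It is connected and, like $\B_r$, has $4r$ vertices.

\section{The rank of the marginalization map}
\subsection{Quadratic weights}
Fix $A\subset V$ with $|A|=b$ and write $\pi=\pi_A$. Let $Q$ be an invertible symmetric $V\times V$ matrix over $\F$ whose off-diagonal entries vanish except on edges. Define $u\in\T$ by
$$u(x)=\prod_v(\sqrt{-1})^{Q_{vv}x_v}\prod_{\text{edges }vz}(-1)^{Q_{vz}x_vx_z}.$$
Checking each factor, we see that $u(x+y)=u(x)u(y)(-1)^{x\cdot Qy}$. The {\it label} of $s\in I$ is
$$\ell(s)=(Q^{-1}s)_A\in\F^A.$$

\begin{lemma}\label{gauss}
The vectors $e(s)=\pi(u\chi_s)$ are nonzero. They are orthogonal when the labels differ and proportional when the labels agree. If $s_0,\dots,s_\mu$ have the same label and $y_i=Q^{-1}(s_i+s_0)$, there are nonzero multiples $g_i$ of $\chi_{s_i}$ such that
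\begin{equation}\label{sign}
\pi(ug_i\chi_j)=(-1)^{j\cdot y_i}e(s_0+j)\qquad\text{for all }j\in I.
\end{equation}
\end{lemma}
\pf The Hermitian product of $e(s)$ and $e(s')$ is
$$\sum_{y:\,y_A=0}\ \sum_x u(x+y)\chi_s(x+y)\overline{u(x)}\chi_{s'}(x)=2^{|V|}\sum_{y:\,y_A=0,\ Qy=s+s'}u(y)\chi_s(y).$$
This is $0$ for different labels and $2^{|V|}$ for $s=s'$. If $y_A=0$, replacing $x$ by $x+y$ in the sum that defines $e(s)$ gives $e(s)=u(y)\chi_s(y)e(s+Qy)$. This proves proportionality. It also gives (\ref{sign}) with $g_i=u(y_i)\chi_{s_0}(y_i)\chi_{s_i}$. $\square$

\subsection{Separating equal labels}
Let $\SSS\subset I$. By Lemma \ref{gauss}, $\C^{I_A}$ is a direct sum of lines indexed by labels, and $g\mapsto\pi(ug)$ has rank $|\ell(\SSS)|$ on the span of the $\chi_s$, $s\in\SSS$. In the range that interests us many labels coincide. We recover the lost rank by moving $u$ slightly.

The elements $s_0,\dots,s_\mu$ of $\SSS$ with a given label $a$ form a {\it class}. Start with
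$$R=\ell(\SSS),\qquad K(a)=\Big\{\kappa\in\C^{\mu+1}:\sum_i\kappa_i=0\Big\},$$
where $K(a)=0$ for an empty class. A {\it step} with $j\in J$ treats all $a$ simultaneously, as follows. If $a+\ell(j)\notin R$ and the linear form
\begin{equation}\label{form}
\kappa\mapsto\sum_i\kappa_i(-1)^{j\cdot y_i}
\end{equation}
is nonzero on $K(a)$, we replace $K(a)$ by the kernel of this form in $K(a)$, and we add $a+\ell(j)$ to $R$. At all times
\begin{equation}\label{cons}
|R|+\sum_a\dim K(a)=|\SSS|.
\end{equation}

\begin{lemma}\label{steps}
After any sequence of steps, there is $u'\in\T$ such that $g\mapsto\pi(u'g)$ has rank at least $|R|$ on the span of the $\chi_s$, $s\in\SSS$.
\end{lemma}
\pf For linear maps $P,P'$ and small $\epsilon\ne0$, a Schur complement shows that
\begin{equation}\label{schur}
\mathrm{rank}\big(P+\epsilon P'+O(\epsilon^2)\big)\ge\mathrm{rank}\,P+\mathrm{rank}\big(P':\ker P\to\mathrm{coker}\,P\big).
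\end{equation}
Let the steps be $j_1,\dots,j_n$ and put $P_m(g)=\pi(ug\chi_{j_m})$. Identify $\kappa$ with $\sum\kappa_ig_i$. Let $K_m$ be the sum of the $K(a)$ after $m$ steps, let $R_m$ be the current $R$, and let $C_m$ be the quotient of $\C^{I_A}$ by the lines with labels in $R_m$.

By (\ref{sign}), $K_0$ and $C_0$ are the kernel and cokernel of $g\mapsto\pi(ug)$. Likewise $K_m$ and $C_m$ are the kernel and cokernel of $P_m:K_{m-1}\to C_{m-1}$. By (\ref{schur}) and downward induction on $m$, some linear combination of $P_{m+1},\dots,P_n$ has rank at least $|R_n|-|R_m|$ from $K_m$ to $C_m$. For $m=0$ this combination is $g\mapsto\pi(ugf)$ with $f\in L$. Take $u'=ue^{\epsilon f}$ and apply (\ref{schur}) once more. $\square$

\section{A random choice of the matrix $Q$}
In this section $A$ is a connected set of $b$ vertices in two adjacent columns, with $k^2/8\le2^b\le60k^2$. We fix adjacent vertices $v,v'$ and write $\SSS=\SSS_{vv'}$. The set $\N$ consists of $v$, $v'$ and their neighbours. Throughout, $k$ is large and
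$$\lambda=\lfloor k^{1/1000}\rfloor,\qquad h=\lambda^{40},\qquad\tau=h^9,\qquad w=\lfloor h/2\rfloor.$$

\subsection{Bands and blocks}
Divide the rows into {\it bands} of between $h$ and $2h$ consecutive rows. The line between two consecutive bands is a {\it cut}. Choose $w$ consecutive columns, called the {\it trunk}, and divide the other columns into intervals of length between $h^{10}$ and $2h^{10}$. A {\it block} is the part of a band lying in one such interval. Its first $\tau$ and last $\tau$ columns are its {\it ends}, and the rest is its {\it middle}. After translating this pattern, we may assume that $A$ lies in the middle of a block $\beta_0$ and that $\N$ is at distance at least $h/10$ from every cut.

Put $Q_{zz'}=0$ for the edges that cross a cut outside the trunk, and $Q_{zz'}=1$ for all other edges. The diagonal entries $D_z$ are independent and uniform on $\F$.

Write $y_t$ for column $t$ of a vector $y$, and call $\xi_t=(y_{t-1},y_t)$ its {\it state}. The equation $Qy=s$ reads
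\begin{equation}\label{rec}
y_{t+1}=y_{t-1}+(P_t+D_t)y_t+s_t,
\end{equation}
where $P_t$ is the adjacency matrix of the vertical edges kept in column $t$ and $D_t$ is diagonal. The map $\xi_t\mapsto\xi_{t+1}$ is an affine bijection.

Outside the trunk the bands evolve separately. In a band of height $n$, the linear part of one step is $UE_D$, where
$$U(p,x)=(x,p+Px),\qquad E_D(p,x)=(p+Dx,x),$$
and $P$ is the adjacency matrix of a path. These maps belong to the group $\Sp=\Sp(2n,\F)$ of the form $\omega((p,x),(p',x'))=p\cdot x'+x\cdot p'$. Their product over an interval of columns is its {\it transfer matrix}.

We use two standard facts (Taylor, 1992). First, every element of $\Sp$ is a product of at most $4n$ transvections $T_c:\xi\mapsto\xi+\omega(\xi,c)c$. Second, by Witt's theorem, $\Sp$ is transitive on the linearly independent $m$-tuples with given values of $\omega$. For fixed $m$ such an orbit has at least $c_m4^{nm}$ elements, with $c_m>0$. For $m=1$ it consists of all nonzero vectors. The same holds for tuples of linear forms.

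\begin{lemma}\label{mix}
In any band, the transfer matrix of $\tau$ consecutive columns outside the trunk takes each value in $\Sp$ with probability $(1+O(k^{-2}))/|\Sp|$.
\end{lemma}
\pf Three steps give $U^2(U^{-1}E_{D''}U)E_{D'}(UE_DU^{-1})U$. The three random factors are independent and uniform on three subgroups. With $e_i$ the unit vectors, these subgroups are generated by the transvections along $c_i=(Pe_i,e_i)$, along $(e_i,0)$ and along $(0,e_i)$, respectively. We first bound word lengths in these generators.

View a vector as $n$ sites with values in $\F^2$. Two nonzero values at a site have product $1$ exactly when they differ. The last two families of generators permute the nonzero values at each site transitively, and $GT_cG^{-1}=T_{Gc}$. Hence, for $c$ supported on at most three sites, the length of $T_c$ depends only on the support, up to $O(1)$.

The support of $c_1$ is $\{1,2\}$, and that of $c_i$ is $\{i-1,i,i+1\}$ for $1<i<n$. Let $c$ have support $\{i-1,i\}$, agree with $c_i$ at $i-1$ and differ from it at $i$. Then $T_{c_i}c$ has support $\{i,i+1\}$. By induction, every transvection with support $\{i,i+1\}$ has length $O(n)$. If the last nonzero site of a vector is $i+1$, at most two of these make site $i$ nonzero and then clear site $i+1$. So every nonzero vector is moved to $(e_1,0)$ by a word of length $O(n^2)$. Every transvection therefore has length $O(n^2)$, and every element of $\Sp$ has length $O(n^3)$.

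Averaging over the three subgroups defines orthogonal projections $\Pi_1,\Pi_2,\Pi_3$ on $\ell^2(\Sp)$. Let $f_0$ have mean zero, let $f_i=\Pi_if_{i-1}$, and put
$$\epsilon^2=\|f_0\|^2-\|f_3\|^2=\sum_i\|f_i-f_{i-1}\|^2.$$
Each generator fixes some $f_i$, so it moves $f_0$ by at most $2\sqrt3\,\epsilon$. Some group element moves $f_0$ by at least $\|f_0\|$, because the translates of $f_0$ average to zero. Hence $\epsilon\ge cn^{-3}\|f_0\|$ for a constant $c>0$. After $\tau$ steps the $\ell^2$ distance to the uniform law is at most $\exp(-c'h^3)$, while $|\Sp|\le2^{16h^2}$. $\square$
\vspace{2mm}

To {\it resample} a set of blocks means to condition on their transfer matrices and on all $D_z$ outside their ends. The conditioning fixes the corank of $Q$. If $S(s)$ avoids these blocks, it also fixes the solutions of $Qy=s$ outside them, and the states with which these solutions enter them.

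The ends of different blocks remain independent. By Lemma \ref{mix} applied to both ends, the transfer matrix $G$ of the left end of a resampled block is uniform up to a factor $1+O(k^{-2})$. If $s$ is supported in the middle of the block, $Qy$ vanishes on the block and $y$ enters with state $\xi$, then
\begin{equation}\label{phi}
s\cdot y=\varphi_s(G\xi).
\end{equation}
Here the linear form $\varphi_s$ is linear in $s$ and depends only on the $D_z$ in the middle.

\subsection{Solutions with few sources}
We call the points of $S(Qy)$ the {\it sources} of $y$. Link two points of $S(y)$ if their lattice distance is at most $2$, and call the resulting components {\it clusters}. Different clusters have disjoint closed neighbourhoods, so the sources of a cluster are sources of $y$. We say that $y$ is {\it local} if all its clusters have diameter at most $\lambda^{10}$. The zero vector is local.

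\begin{lemma}\label{local}
Let $y\neq0$ be local. Then its sources do not lie within two adjacent columns, and $Qy$ is not the sum of two elements of $\SSS$.
\end{lemma}
\pf Take a cluster $Y$. There is a source immediately to the left of a leftmost point of $Y$, and one immediately to the right of a rightmost point. This proves the first claim. There is also a source above a highest point and one below a lowest point, unless a cut intervenes. A cut can intervene in at most one of these two directions. The three or four sources so found are pairwise nonadjacent.

Suppose that $Qy=s+s'$ with $s,s'\in\SSS$. Outside $\N$, the sources are covered by two edges. If $Y$ meets a row next to a cut, it is far from $\N$, and its three sources give a contradiction. Otherwise $Y$ has four pairwise nonadjacent sources. Now $S(s+s')$ is covered by three edges unless both $s$ and $s'$ belong to ${\cal E}$. In that case all sources lie in $\N$, which forces $Y\subset\{v,v'\}$. If, say, $v\in Y$, its three neighbours other than $v'$ are sources. But an element of ${\cal E}$ contains at most one of these three. $\square$
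\vspace{2mm}

An interval $\Theta$ of $\tau$ columns is {\it free} for $s$ if it avoids the trunk and $S(s)$. Along a free interval, the state of a solution of $Qy=s$ in a given band is always zero or never zero. In the second case the band is {\it active}.

\begin{lemma}\label{spread}
\begin{enumerate}
\item[(1.)] Let $\Theta$ be free for $s$. The expected number of solutions of $Qy=s$ with all bands active is at most $1+o(1)$. If $\Theta$ avoids $A$, the expected number of these with $y_A=0$ is at most $(1+o(1))2^{-b}$.
\item[(2.)] The following event $\G$ has probability at least $1-2^{-\lambda}$: every nonlocal $y$ with at most $\lambda$ sources has all bands active on every interval that is free for $Qy$.
\end{enumerate}
\end{lemma}
\pf Fix $s$ and a free $\Theta$, and condition on the $D_z$ outside $\Theta$. Let $\Phi$ be the affine bijection that carries the state from the end of $\Theta$ round the torus to its beginning. Let ${\cal Z}$ be a nonempty set of bands. By Lemma \ref{mix}, the columns of $\Theta$ send a given nonzero state of a band of height $n$ to another given one with probability $(1+O(k^{-2}))4^{-n}$. There are fewer than $k$ bands. So the expected number of solutions with active set ${\cal Z}$ is at most
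\begin{equation}\label{first}
(1+o(1))\Pr\big(\Phi(\xi)\text{ vanishes outside }{\cal Z}\big),
\end{equation}
where $\xi$ is uniform among the states that vanish outside ${\cal Z}$. If ${\cal Z}$ contains all bands, every intermediate state is uniform, and $y_A=0$ prescribes $b$ coordinates of one of them. This proves (1.).

Next let ${\cal Z}$ be a proper subset, made of $m$ maximal runs of consecutive bands. Let $i_0$ be the top row of a run. A unit change in row $i$ of the first column of the trunk has, $w$ columns later, changed row $i+w$ and no row farther than $w$ from $i$. The map across the trunk from rows $i_0-w+1,\dots,i_0$ to rows $i_0+1,\dots,i_0+w$ is therefore triangular with unit diagonal. The top rows of different runs are at least $2h$ apart, so these maps do not interfere. Outside the trunk the evolution is invertible within each band. Thus the linear part of $\Phi$, from ${\cal Z}$ to its complement, has rank at least $wm$. Summing (\ref{first}) over proper ${\cal Z}$ gives at most $2\sum_{m\ge1}k^{2m}2^{-wm}\leq 4k^22^{-w}$.

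There remains the case of a nonlocal solution with no active band. Number the columns from the centre of $\Theta$. Then $y$ is the solution of (\ref{rec}) started from the zero state, and it must return to zero. Put $q=2\lambda^4$.

Since $y$ is nonlocal, it has more than $\lambda^{10}/2>\lambda(80q+1)^2$ nonzero entries. One of them is therefore more than $40q$ from every source in the maximum norm. In one vertical direction, say upwards, the next $40q$ rows lie in its band. If $y_{t,i}=1$, the equation at $(t,i+1)$ provides a nonzero entry one or two rows higher and at most one column away. Repeat this $10q$ times to reach a point $(t_0,i_0)$, and then $\lambda^4$ more times. We obtain the following property:
\begin{quote}
rows $i_0-10q,\dots,i_0+10q$ lie in one band, and the square of radius $q$ about $(t_0,i_0)$ contains at least $\lambda^4$ nonzero entries.
\end{quote}
Such entries meet at least $\lambda^2$ diagonals $t+i=c$, or at least $\lambda^2$ diagonals $t-i=c$. By symmetry we treat the first possibility.

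Fix $(t_0,i_0)$ and put $t_1=t_0-q$, $t_2=t_0+q$. Since $y$ vanishes on $\Theta$, we need only consider centres outside $\Theta$. Condition on the $D_z$ outside $[t_1,t_2]\times[i_0-10q,i_0+10q]$. This fixes $\xi_{t_1}$, and it fixes the value that $\xi_{t_2+1}$ must take if $y$ is to return to zero. Reveal the remaining $D_{t,i}$ in increasing order of $t+i$.

On a diagonal $c$ that meets the square, the entries $y_{t,c-t}$, $t_1\le t\le t_2$, depend only on earlier diagonals. Summing (\ref{rec}) along this diagonal gives
$$y_{t_2+1,\,c-t_2}=\sum_{t=t_1}^{t_2}D_{t,c-t}\,y_{t,c-t}+(\text{terms determined by earlier diagonals}).$$
So whenever these entries are not all zero, the left side takes its required value with conditional probability $1/2$. The probability of succeeding on the first $\lambda^2$ such diagonals is at most $2^{-\lambda^2}$. Summing over centres and both directions, this case has probability at most $2k^22^{-\lambda^2}$.

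There are $2^{O(\lambda\log k)}$ choices of $s$ and $\Theta$, and (2.) follows. $\square$
\vspace{2mm}

If $y$ has at most $\lambda$ sources, the columns of every block contain a free interval. So on $\G$, such a $y$ is local or else enters every block that contains no source with a nonzero state. Lemmas \ref{local} and \ref{spread} also give, for distinct $s,s'\in\SSS$,
\begin{equation}\label{pair}
\Pr\big(Q\text{ is invertible and }\ell(s)=\ell(s')\big)\le(1+o(1))2^{-b}.
\end{equation}

\subsection{The distribution of the labels}
\begin{lemma}\label{labels}
The matrix $Q$ is invertible with probability at least $2/9-o(1)$. Outside an event of probability $o(1)$, an invertible $Q$ has the following properties.
\begin{enumerate}
\item[(1.)] In each block, the forms $\varphi_j$ with $j\in J$ supported in the middle are nonzero and distinct.
\item[(2.)] Every class of $\SSS$ has at most $\lambda/10$ elements.
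\item[(3.)] Let $s_0,\dots,s_\mu$ be distinct elements of one class, and let the block $\beta$ avoid $A$ and their supports. Then the vectors $Q^{-1}1_z$, $z\in A$, and $y_i=Q^{-1}(s_i+s_0)$, $1\le i\le\mu$, enter $\beta$ with linearly independent states.
\end{enumerate}
\end{lemma}
\pf Let $p_i$ be the probability of corank $i$. Nonzero kernel vectors are nonlocal by Lemma \ref{local}, and corank at least $2$ gives three of them. So Lemma \ref{spread} gives $p_0+p_1\ge2/3-o(1)$. Fix a vertex $z$ in the middle of a block. Resampling that block shows that, with probability at least $p_1/2-o(1)$, the corank is $1$ and the kernel vector has $y_z=1$. Changing $D_z$ then makes $Q$ invertible. Indeed, if $Qy'=y'_z1_z$, the product with $y$ gives $y'_z=0$, whence $y'=0$. Therefore $p_0\ge p_1/2-o(1)$, and $p_0\ge2/9-o(1)$.

From now on we work on $\G$, with $Q$ invertible. Whenever we resample, we use only those consequences of $\G$ that are fixed by the conditioning.

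(1.) Let $s\ne0$ be one such $j$ or a sum of two, and suppose $\varphi_s=0$. Then $(Q^{-1}s)_z=s\cdot Q^{-1}1_z=0$ for every $z$ outside the block. So $Q^{-1}s$ is local, contrary to Lemma \ref{local}.

(2.) By (\ref{pair}), the $O(h^{11})$ elements of $J$ that meet $\beta_0$ have distinct labels, except with probability $o(1)$. For the other $j\in J_0$, the vectors $Q^{-1}j$ enter $\beta_0$ with distinct states $\xi(j)$, by Lemma \ref{local}. Resample $\beta_0$. Then $\ell(j)$ is the image of $G\xi(j)$ under a fixed linear map onto $\F^A$, because $y_A$ consists of $b$ coordinates of one state.

Let $m=4000$. By Witt's theorem, $m+1$ affinely independent states receive a common label with probability $O(2^{-bm})$. The expected number of such ordered tuples is $O(k^2)$, so their number is at most $k^3$ except with probability $o(1)$. Any $\nu\ge2^{m+1}$ distinct states contain at least $(\nu/2)^{m+1}$ affinely independent tuples. Hence a label is shared by $O(k^{3/4001})=o(\lambda)$ elements of $J_0$. The same follows for $\SSS$.

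(3.) The states of the $Q^{-1}1_z$, $z\in A$, are independent at every block other than $\beta_0$, by the first claim of Lemma \ref{local}. We now discard two events of probability $o(1)$.

The first is that two distinct elements of $\SSS$, both supported within distance $\lambda^{12}$ of $A\cup\N$, have the same label. Its probability is $o(1)$ by (\ref{pair}). In particular we may assume $\ell(1_v)\neq0$.

The second is that three distinct elements of $J$, avoiding $\N$ and within distance $\lambda^{12}$ of each other, have equal labels modulo $\ell(1_v)$. Consider first triples inside the middle of a block that avoids $A\cup\N$, and resample that block. Since $\ell(s)=(s\cdot Q^{-1}1_z)_{z\in A}$, property (1.), formula (\ref{phi}) and Witt's theorem give probability $O(4^{-b})$ for each of these $O(k^2\lambda^{48})$ triples. Every other triple is near a cut, an end, the trunk or a block meeting $A\cup\N$. Those triples contain only $O(k^2\lambda^{36}/h)=o(k^2)$ different pairs, so (\ref{pair}) applies.

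Suppose now that (3.) fails. Then there is a local $y$ such that $Qy$ is the sum of a vector supported in $A$ and of a positive even number of the $s_i$. By the first exclusion, one of these $s_i$ has a point farther than $\lambda^{12}$ from $A\cup\N$.

Consider the set formed by $A$, $\N$ and the supports of these $s_i$. It has at most $\lambda$ points. Link two of them if their distance is at most $\lambda^{10}+2$. The component $W$ of the far point has diameter less than $\lambda^{12}$, so it avoids $A\cup\N$. Each of these $s_i$ that meets $W$ equals $j$ or $j+1_v$, with $j\in J$ and $S(j)\subset W$. These $j$ are distinct because $\ell(1_v)\ne0$.

The sources of any cluster of $y$ lie in one component. So the sum of these $j$ equals $Qy'$, where $y'$ is a union of clusters of $y$. By Lemma \ref{local} there are at least three of them. This contradicts the second exclusion. $\square$
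\vspace{2mm}

Suppose that (1.) and (3.) hold for a block $\beta$ and elements $s_0,\dots,s_\mu$, and resample $\beta$. For $j\in J$ supported in its middle, the form $\varphi_j\circ G$ is nearly uniform among nonzero forms. Hence
\begin{equation}\label{unif}
\big(\ell(j),\ j\cdot y_1,\dots,j\cdot y_\mu\big)\text{ is uniform on }\F^{b+\mu}\text{ up to a factor }1+o(1).
\end{equation}
In the same way $\ell(j+j')$ is nearly uniform for two distinct such elements. A nonzero $\kappa$ with $\sum\kappa_i=0$ has $\kappa_i\ne0$ for some $i\ge1$. So the form (\ref{form}) is nonzero at $\kappa$ for at least half of the values of $(j\cdot y_1,\dots,j\cdot y_\mu)$.

\section{Properties of the local marginal models}
\subsection{Small neighbourhoods}
\begin{lemma}\label{onto}
Let $\delta>0$ and let $k$ be large. Let $A$ be a connected set of $b$ vertices in two adjacent columns with $k^2/8\le2^b\le(3-\delta)k^2$, and let $W\subset V$ with $|W|\le k$. For some $u'\in\T$, the map $g\mapsto\pi_A(u'g)$ sends the span of $\{\chi_j:j\in J_0,\ S(j)\cap W=\emptyset\}$ onto $\C^{I_A}$.
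\end{lemma}
\pf Use Section 4 with any $v,v'$. Reserve $\lambda^2$ blocks other than $\beta_0$, and choose one $j\in J$ in the middle of each. Let $\SSS'$ consist of the elements of $J_0$ that avoid $W$ and the reserved blocks. Then $|\SSS'|=(3-o(1))k^2$.

Take an invertible $Q$ with the properties in Lemma \ref{labels} and resample the reserved blocks. The classes of $\SSS'$ do not change, and (\ref{unif}) applies to each of them. Apply to $\SSS'$ the steps of Section 3.2 with the $\lambda^2$ chosen elements.

By (\ref{cons}) and the bound on class sizes, at every stage at least $\delta k^2/(2\lambda)$ labels $a$ have $K(a)\ne0$. A missing label $c$ enters $R$ if $\ell(j)=c+a$ for such an $a$ and (\ref{form}) is nonzero on $K(a)$. Given the earlier steps, this has probability at least
$$\frac{\delta k^2}{2\lambda}\Big(\frac12-o(1)\Big)2^{-b}\ge\frac{\delta}{13\lambda}.$$
The probability that some label is still missing at the end is at most $2^be^{-\delta\lambda/13}<1$. Lemma \ref{steps} completes the proof. $\square$

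\begin{theorem}\label{small}
For every $\delta>0$ there is $k_0$ such that, if $k\ge k_0$ and $16^r\le(3-\delta)k^2$, the following hold for generic $\theta$.
\begin{enumerate}
\item[(1.)] The map from $\mathbb R^J$ to the relaxed model on $\M_r$ is a submersion at $\theta$. Thus the marginal and relaxed models coincide near $\pi_{\M_r}(p_\theta)$.
\item[(2.)] The relaxed estimate is asymptotically efficient among the estimates of $(\theta_j,j\in J_r)$ that are based on the $\M_r$-marginal table and are regular at $\theta$.
\item[(3.)] For each $j\in J\setminus J_r$ there is a curve through $\theta$ along which $\theta_j$ varies and the $\M_r$-marginal distribution is constant.
\end{enumerate}
If $16^r>3k^2$ and $2r+1<k$, then (1.) fails for every $\theta$.
\end{theorem}
\pf We may assume $\delta\le1$. Let $r'\ge r$ be the largest integer with $16^{r'}\le(3-\delta)k^2$, and fix $j\in J\setminus J_r$. Apply Lemma \ref{onto} with $A=A_{r'}$ and $W=\M_r\cup S(j)$, and let $L'$ be the span appearing there. Since $A_r\subset A_{r'}$, the map $g\mapsto\pi_{A_r}(p_\theta g)$ has rank $16^r$ on $L'$ for generic $\theta$.

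By (\ref{marg}), $\pi_{A_r}(p_\theta g)$ is a fixed linear function of the derivative of $\psi$ in the direction $g\in L'$. (Constant $g$ rescale $\psi$.) As $\psi$ has $16^r$ entries, these derivatives fill the space of all functions of $x_{\B_r}$. The parameters indexed by $J_r$ appear unchanged in (\ref{marg}), so (1.) follows.

The derivative of $\psi$ with respect to $\theta_j$ can be cancelled by a real direction in $L'$, and such a direction does not change $\theta_j$. The fibre of the submersion therefore has a tangent vector with nonzero $j$th coordinate. This is (3.).

A submersion has a smooth local section. Hence an estimate that is regular at $\theta$ in the lattice model is regular in the relaxed model. The latter is a regular exponential family, in which the maximum likelihood estimate attains the bound of the convolution theorem (van der Vaart, 1998, Chapter 8). This proves (2.).

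The last claim holds because the relaxed model has dimension at least $16^r$. $\square$

\subsection{Large neighbourhoods}
\begin{lemma}\label{into}
Let $k$ be large, and let $A$ contain a connected set of at least $\log_2(30k^2)$ vertices in two adjacent columns. For all adjacent $v,v'$ there is $u'\in\T$ such that $g\mapsto\pi_A(u'g)$ is injective on $L_{vv'}$.
\end{lemma}
\pf Injectivity persists when $A$ grows. So we may assume that $A$ is as in Section 4, with $30k^2\le2^b\le60k^2$. Then $d\,2^{-b}\le1/10$.

By (\ref{pair}), the probability that $Q$ is invertible and some nonzero $s\in\SSS$ has label $0$ is at most $1/5+o(1)$. Since $2/9>1/5$, the following event ${\cal H}$ has probability at least $1/50$: the matrix $Q$ is invertible, the properties in Lemma \ref{labels} hold, and no nonzero $s\in\SSS$ has label $0$. On ${\cal H}$ the classes with labels $0$ and $\ell(1_v)$ are singletons, because $\SSS+1_v=\SSS$.

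Suppose the lemma is false. On ${\cal H}$, perform one step with every $j\in J$. By Lemma \ref{steps} we end with $|R|<|\SSS|$. By (\ref{cons}), some final $K(a)$ contains a vector $\kappa\ne0$, and $a\notin\{0,\ell(1_v)\}$. Let $s_0,\dots,s_\mu$ be the class of $a$, and let $Z$ be the set of sign vectors that are not orthogonal to $\kappa$. As $\kappa$ has survived every step, $R$ contains, for each $j\in J$,
\begin{equation}\label{items}
\ell(j),\qquad\ell(j)+\ell(1_v),\qquad\text{and also }\ \ell(j)+a\ \text{ if }\big((-1)^{j\cdot y_i}\big)_i\in Z.
\end{equation}
We show that, with overwhelming probability, these labels are too many.

Fix a candidate $(s_0,\dots,s_\mu,Z)$ with $\mu<\lambda/10$. Resample all blocks that avoid $A$, $\N$ and the supports of the $s_i$. The conditioning decides whether $Q$ is invertible, whether $\ell(1_v)\ne0$, whether the $s_i$ have a common label $a\notin\{0,\ell(1_v)\}$, and whether properties (1.) and (3.) of Lemma \ref{labels} hold for them in the resampled blocks. Assume that all this is so.

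Let $X$ be the number of distinct labels in (\ref{items}) as $j$ ranges over the $(1-o(1))d$ elements of $J$ in the middles of the resampled blocks. The labels contributed by one $j$ are distinct, and by (\ref{unif}) their expected number is at least $5/2-o(1)$. For two different $j$, each of the nine possible coincidences has probability at most $(1+o(1))2^{-b}$. Therefore
$$E(X)\ge\tfrac52d-\tfrac92d^2\,2^{-b}-o(d)\ge(2.05-o(1))d.$$
The blocks are independent, and a block $\beta$ changes $X$ by at most $9|\beta|$. Moreover $\sum|\beta|^2=O(k^2h^{11})$ and $|\SSS|=2d+O(1)$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr(X<|\SSS|)\le\exp(-ck^2/h^{11})\le\exp(-k).$$

The complement of $Z$ is the set of sign vectors in a subspace spanned by sign vectors. So there are at most $|\SSS|^\lambda2^{\lambda^2}$ candidates. It follows that ${\cal H}$ has probability $o(1)$, a contradiction. $\square$

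\begin{theorem}\label{large}
Let $k$ be large. Let $A$ contain a unit square, and a connected set of at least $\log_2(30k^2)$ vertices in two adjacent columns. For generic $\theta$ and every $\theta'$, the distributions $p_\theta$ and $p_{\theta'}$ have the same $A$-marginal if and only if there is $y\in I$ with $y_A=0$ such that
$$p_{\theta'}(x)=p_\theta(x+y)\qquad\text{for all }x\in I.$$
In particular this holds for $A=\M_r$ whenever $16^r\ge30k^2$.
\end{theorem}
\pf The condition is clearly sufficient. For necessity, write $\pi=\pi_A$. By Lemma \ref{into}, the set $O\subset\T$ on which $g\mapsto\pi(ug)$ is injective on every $L_{vv'}$ is Zariski open and nonempty. The Zariski closure $Y$ of $\pi(\T)$ therefore has dimension $d+1$. The singular locus of $Y$ and the closure of $\pi(\T\setminus O)$ are cones of smaller dimension, so for generic $\theta$ the point $\pi(p_\theta)$ avoids both.

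If $\pi(p_{\theta'})=\pi(p_\theta)$, then $\pi$ is a local isomorphism onto $Y$ at both points. So there is a local biholomorphism $F$ of $L$, taking $\log p_\theta$ to $\log p_{\theta'}$, such that
$$\pi(e^{F(f)})=\pi(e^f),\qquad e^{F(f)}\in O.$$
Let $\Lambda$ be its differential at any $f$ in a small ball about $\log p_\theta$. Differentiating once and twice in directions $g,g'\in L$ gives
$$\pi(e^fg)=\pi(e^{F}\Lambda g),\qquad\pi(e^fgg')=\pi\big(e^{F}(\Lambda g\,\Lambda g'+d^2F(g,g'))\big).$$
By injectivity, if $gg'\in L$ and $\Lambda g\,\Lambda g'$ lies in some $L_{vv'}$, then
\begin{equation}\label{mult}
\Lambda(gg')=\Lambda g\,\Lambda g'+d^2F(g,g'),\qquad\text{and so }\ \Lambda g\,\Lambda g'\in L.
\end{equation}

The first step is to show that $\Lambda\A_v=\A_v$ for every $v$. Call $v$ {\it fixed} if this holds. Multiplication by a function of $x_A$ commutes with $\pi$. Hence $\Lambda1=1$, and $\Lambda\chi_v=\chi_v$ for $v\in A$. If $v$ is fixed, (\ref{mult}) with $g=\chi_v$ and $g'\in\St(v)$ shows that $\Lambda\St(v)=\St(v)$.

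Consider two unit squares $vv'z_0'z_0$ and $vv'z_1'z_1$ with common side $vv'$, where $z_0,z_1\sim v$. Suppose that the four vertices of the first are fixed. Then $\Lambda$ preserves $\St(v)\cap\St(v')$, the space of functions of $(x_v,x_{v'})$. We can therefore write
$$g=\Lambda\chi_{z_1}=c+\sum_{z\sim v,\,z\ne v'}a_z\chi_z,\qquad g'=\Lambda\chi_{z_1'}=c'+\sum_{z'\sim v',\,z'\ne v}a'_{z'}\chi_{z'}.$$
Here $c$ and $c'$ are functions of $(x_v,x_{v'})$, $a_z\in\A_v$, $a'_{z'}\in\A_{v'}$, and neither sum is zero.

By (\ref{mult}), $gg'\in L$. Since $L$ is spanned by monomials, each term $a_za'_{z'}\chi_z\chi_{z'}$ lies in $L$. If such a term is nonzero, then $z\sim z'$ and both coefficients are constant. So each sum has exactly one nonzero term, and $(z,z')$ is $(z_0,z_0')$ or $(z_1,z_1')$.

The term $ca'_{z'}\chi_{z'}$ also lies in $L$, which forces $c\in\A_{v'}$. Now $g^2\in L_{vv'}$ and $\chi_{z_1}^2=1$, so (\ref{mult}) gives $g^2\in L$. As $z$ and $v'$ are not adjacent, $c$ is constant. Thus $\Lambda\A_{z_1}=\A_z$, and $z\ne z_0$ because $z_0$ is fixed and $\Lambda$ is injective. So $z_1$ is fixed, and likewise $z_1'$. Starting from the unit square in $A$, we conclude that every vertex is fixed.

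For the second step, write $\partial_v$ for the derivative in the direction $\chi_v$. We have
$$\partial_vF=\Lambda\chi_v=\alpha_v\chi_v+\gamma_v,$$
where $\alpha_v\ne0$ and $\gamma_v$ are holomorphic functions of $f$. Let $z\sim v$. Then $\partial_v\partial_zF$ lies in $\A_v\cap\A_z=\C$, so $\partial_v\alpha_z=0$. By (\ref{mult}), the coefficient of $\chi_v\chi_z$ in $\Lambda(\chi_v\chi_z)$ is $\alpha_v\alpha_z$. But $\partial_v\Lambda(\chi_v\chi_z)$ is a derivative of $\partial_vF$, and so it lies in $\A_v$. Hence $\partial_v\alpha_v=0$.

Formula (\ref{mult}) with $g=g'=\chi_v$ now reads
$$1=(\alpha_v\chi_v+\gamma_v)^2+\partial_v\gamma_v.$$
It gives $\gamma_v=0$ identically, and then $\alpha_v=\pm1$. By (\ref{mult}) again, $\Lambda(\chi_v\chi_z)=\alpha_v\alpha_z\chi_v\chi_z$.

Let $y$ be the indicator of $\{v:\alpha_v=-1\}$, so that $y_A=0$. We have shown that $\Lambda g=g(\cdot+y)$ for all $g\in L$. Thus $F(f)=(f+f_0)(\cdot+y)$ for a fixed $f_0\in L$, and $\pi(e^f(e^{f_0}-1))=0$ for all $f$ in a ball. These $e^f$ span $\C^I$, since the factor of each single variable can be varied freely. Hence $e^{f_0}=1$ and $p_{\theta'}=p_\theta(\cdot+y)$.

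Finally, if $16^r\ge30k^2$, then $\M_r$ contains a unit square and the set $A_{r_0}$, where $r_0$ is the least radius satisfying this inequality. $\square$
\vspace{2mm}

{\bf Remark:} Take $\delta=1$ in Theorem \ref{small}. The interval $(2k^2,30k^2)$ contains at most one power of $16$. So for each large $k$ the two theorems cover every radius, with at most one exception.

\section{Conclusion}
On the binary periodic lattice, the content of a local marginal table changes abruptly at $r=\frac12\log_2k+O(1)$. Below this radius, the convex relaxation of Massam and Wang is exact at generic parameters, and the components of $\theta$ that they estimate are the only ones the table determines. Above it, the table determines the whole model up to relabelling of the unobserved variables. We have not determined whether the constant $30$ can be lowered to the value $3$ suggested by counting parameters.

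\section{References}
\begin{list}{}{\leftmargin=1em\itemindent=-1em\itemsep=0pt}
\item Allman, E.S., Matias, C. and Rhodes, J.A. (2009), Identifiability of parameters in latent structure models with many observed variables, {\it Ann. Statist.}, {\bf 37}, 3099--3132.
\item Alon, N., Dietzfelbinger, M., Miltersen, P.B., Petrank, E. and Tardos, G. (1999), Linear hash functions, {\it J. ACM}, {\bf 46}, 667--683.
\item Bresler, G., Mossel, E. and Sly, A. (2013), Reconstruction of Markov random fields from samples: some observations and algorithms, {\it SIAM J. Comput.}, {\bf 42}, 563--578.
\item Chiantini, L. and Ciliberto, C. (2002), Weakly defective varieties, {\it Trans. Amer. Math. Soc.}, {\bf 354}, 151--178.
\item Cueto, M.A., Morton, J. and Sturmfels, B. (2010), Geometry of the restricted Boltzmann machine, {\it Contemp. Math.}, {\bf 516}, 135--153.
\item De las Cuevas, G. and Cubitt, T.S. (2016), Simple universal models capture all classical spin physics, {\it Science}, {\bf 351}, 1180--1183.
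\item Diaconis, P. and Saloff-Coste, L. (1993), Comparison techniques for random walk on finite groups, {\it Ann. Probab.}, {\bf 21}, 2131--2156.
\item Galashin, P. and Pylyavskyy, P. (2020), Ising model and the positive orthogonal Grassmannian, {\it Duke Math. J.}, {\bf 169}, 1877--1942.
\item Massam, H. and Wang, N. (2013), Distributed parameter estimation of discrete hierarchical models via marginal likelihoods, arXiv:1310.5666.
\item Massam, H. and Wang, N. (2015), A local approach to estimation in discrete loglinear models, arXiv:1504.05434.
\item McDiarmid, C. (1989), On the method of bounded differences, in {\it Surveys in Combinatorics}, Cambridge University Press, 148--188.
\item Meng, Z., Wei, D., Wiesel, A. and Hero, A.O. (2013), Distributed learning of Gaussian graphical models via marginal likelihoods, {\it Proceedings of AISTATS}, 39--47.
\item Mizrahi, Y.D., Denil, M. and de Freitas, N. (2014), Linear and parallel learning of Markov random fields, {\it Proceedings of ICML}; arXiv:1308.6342.
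\item Mont\'ufar, G. and Morton, J. (2017), Dimension of marginals of Kronecker product models, {\it SIAM J. Appl. Algebra Geom.}, {\bf 1}, 126--151.
\item Stanghellini, E. and Vantaggi, B. (2013), Identification of discrete concentration graph models with one hidden binary variable, {\it Bernoulli}, {\bf 19}, 1920--1937.
\item Taylor, D.E. (1992), {\it The Geometry of the Classical Groups}, Heldermann.
\item Van den Nest, M., D\"ur, W. and Briegel, H.J. (2008), Completeness of the classical 2D Ising model and universal quantum computation, {\it Phys. Rev. Lett.}, {\bf 100}, 110501.
\item van der Vaart, A.W. (1998), {\it Asymptotic Statistics}, Cambridge University Press.
\item Wiesel, A. and Hero, A.O. (2012), Distributed covariance estimation in Gaussian graphical models, {\it IEEE Trans. Signal Process.}, {\bf 60}, 211--220.
\end{list}
\end{document}
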